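\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\dv}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cg}{\mathsf{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{Compute-and-Bin on a Multiaccess Relay Channel: Exact Capacity Results and a Sharp High-SNR Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two users send independent messages to a destination, assisted by a half-duplex relay, over real Gaussian links whose gains are fixed and known to all nodes. El Soussi, Zaidi and Vandendorpe gave a compute-and-forward scheme for this model in which the relay and the destination each decode one integer equation. We give a scheme whose rate is never smaller. The users employ random subcodes of one lattice, the relay bins a lattice equation, and the destination decodes jointly. The scheme attains the symmetric capacity exactly, at finite SNR, on an explicit set of channels. This set contains an open set on which the earlier scheme, decode-and-forward and Gaussian compress-and-forward all fall short. For nonzero gains and a nonsingular channel matrix, we then find a necessary and sufficient condition for the symmetric capacity to approach, at high SNR, that of a receiver holding both antennas. If in addition each user is received at least as strongly at the relay as at the destination, we find the corresponding condition for the cut-set bound, and we show that the scheme is within $O(1/\mathrm{SNR})$ of the best scheme whose relay reliably computes any function of the messages. The converse uses a new lower bound on the information lost in describing the noisy output of an arbitrary codebook.
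\end{abstract}

\section{Introduction}

Network coding \cite{ACLY} lets an intermediate node forward a function of several messages. In a wireless network the channel already adds the transmitted signals, and the compute-and-forward strategy of Nazer and Gastpar \cite{NG} uses lattice codes to turn this noisy sum into a reliable integer equation.

El Soussi, Zaidi and Vandendorpe \cite{EZV} applied this idea to the two-user half-duplex multiaccess relay channel. In their first scheme \cite[Prop.~1]{EZV}, the relay and the destination each decode one equation. In their second \cite[Prop.~2]{EZV}, the relay compresses its observation and the destination decodes both equations. They note that the second scheme cannot exceed compress-and-forward. They also observe numerically that the first loses degrees of freedom, and they suggest binning the relay's equation as a remedy.

Related work has developed several parts of this picture. Song and Devroye \cite{SD} combine computation at a full-duplex relay with lattice list decoding. Zhu and Gastpar \cite{ZG} scale the users' lattices to suit the channel. Decoded equations are compressed in \cite{TY,AZ}, the choice of equations under fading is studied in \cite{HK}, and simultaneous decoding of linear codes is analyzed in \cite{LFPNG}. As for optimality, quantization at the relay comes within a constant of the cut-set bound \cite{NNC}, and decode-and-forward yields sum-capacity results for degraded channels \cite{SMP}. We know of no earlier exact result for the model of \cite{EZV} beyond the reach of decode-and-forward.

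A natural benchmark is the receiver that observes the relay's antenna as well as its own. With one user, no relay link of finite capacity attains this benchmark on a Gaussian channel. This answer to Cover's problem is due to Wu, Barnes and \"Ozg\"ur \cite{WBO}; see also \cite{BWO,EGN,Liu}. We shall see that with two users the answer depends on the determinant of the channel matrix.

\subsection{Contributions}

Let $\dv h_r=[h_{ar},h_{br}]^T$ and $\dv h_d=[h_{ad},h_{bd}]^T$ be the gains from the users to the relay and to the destination, let $h_{rd}$ be the gain of the relay link, and let $P$ be the SNR. Put
\begin{equation}\label{three}
\Delta=|h_{ar}h_{bd}-h_{br}h_{ad}|,\qquad
\mu=\min\{h_{ar}^2,h_{br}^2\},\qquad
\chi=|h_{rd}|\,\|\dv h_d\|.
\end{equation}
We first establish a rate region that contains the rate of \cite[Prop.~1]{EZV} (Proposition~\ref{p1} and Corollary~\ref{c1}). When the five gains are nonzero and $\Delta>0$, we obtain the following.

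\begin{enumerate}
\item If $\|\dv h_d\|\le\|\dv h_r\|$ and $\chi<\min\{\Delta,\mu\}$, then for all sufficiently large finite $P$ the symmetric capacity is exactly
\begin{equation}\label{exact}
C_{\rm sym}=\tfrac18\log\big((1+P\|\dv h_d\|^2)(1+Ph_{rd}^2)\big).
\end{equation}
Proposition~\ref{p2} gives explicit conditions on $P$.

\item As $P\to\infty$, the gap between $C_{\rm sym}$ and the two-antenna benchmark vanishes if and only if $\Delta\le\min\{\mu,\chi\}$ (Proposition~\ref{p4}).

\item Suppose that $|h_{id}|\le|h_{ir}|$ for both users. Then the gap to the cut-set bound vanishes if and only if $\min\{\Delta,\chi\}\le\mu$. Moreover, the largest symmetric rate of any scheme whose relay reliably computes a function of the messages is $\frac14\log(P\min\{\Delta,\mu,\chi\})+O(1/P)$, and our scheme attains it to that accuracy (Proposition~\ref{p4}).
\end{enumerate}
The ``only if'' statements hold for all codes and all relay mappings. They follow from a finite-SNR outer bound (Proposition~\ref{p3}).

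\subsection{Outline and Notation}

Section~\ref{s2} gives the model and the known rates. Section~\ref{s3} presents the coding strategy, and Section~\ref{s4} studies its optimality. Sections~\ref{s5} and~\ref{s6} contain examples and conclusions.

Boldface letters denote vectors and matrices. Logarithms are natural, $\log^+x=\max\{\log x,0\}$, and $\Cg(x)=\frac12\log(1+x)$. The index $i$ ranges over the users $a,b$. An integer vector is \emph{primitive} if its entries have greatest common divisor one. We write $h(\cdot)$ for differential entropy.

\section{Preliminaries and System Model}\label{s2}

\subsection{Preliminaries on Lattices}

Let $n\ge3$, and let $\Lambda$ be drawn from the invariant probability measure on the lattices in $\mathbb R^n$ of covolume $\mathsf V$. For nonnegative Borel functions $f$, the mean value formulas of Siegel \cite{Siegel} and Rogers \cite{Rogers} state that
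\begin{align}
\E\sum_{\bl\in\Lambda\setminus\{\dv 0\}}f(\bl)&=\mathsf V^{-1}\int_{\mathbb R^n}f,\label{siegel}\\
\E\sum_{\substack{\bl_a,\bl_b\in\Lambda\\ \text{linearly independent}}}f(\bl_a,\bl_b)&=\mathsf V^{-2}\int_{\mathbb R^{2n}}f.\label{rogers}
\end{align}
A ball of radius $\sqrt{nx}$ has volume at most $(2\pi ex)^{n/2}$, and this bound is tight up to a factor $e^{o(n)}$.

\subsection{System Model}

The model is that of \cite{EZV}. A block consists of two periods of $n$ channel uses. The users transmit in the first period and the relay in the second:
\begin{align*}
\dv y_r&=h_{ar}\dv x_a+h_{br}\dv x_b+\dv z_r,\\
\dv y_d&=h_{ad}\dv x_a+h_{bd}\dv x_b+\dv z_d,\qquad
\tilde{\dv y}_d=h_{rd}\tilde{\dv x}_r+\tilde{\dv z}_d .
\end{align*}
The codewords $\dv x_a,\dv x_b$ are functions of independent uniform messages $W_a,W_b$, and $\tilde{\dv x}_r$ is a function of $\dv y_r$. The destination decodes both messages from $(\dv y_d,\tilde{\dv y}_d)$. The gains are real, fixed and known everywhere, and $h_{rd}\ne0$. After absorbing constants into the gains, we may assume that the noises are independent standard Gaussian vectors and that each transmitted vector has energy at most $nP$.

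If user $i$ has rate $R_i$ per channel use, we write $\rho_i=2R_i$, so that it has about $e^{n\rho_i}$ messages. The achievable pairs $(\rho_a,\rho_b)$ form the closure of those attained with vanishing average error probability. The largest achievable common value is $\rho^\star=2C_{\rm sym}$.

Put $s_i=Ph_{ir}^2$, $d_i=Ph_{id}^2$, $s=s_a+s_b$, $d=d_a+d_b$, $q=P^2\Delta^2$ and $C_0=\Cg(Ph_{rd}^2)$. Define
\[
B_i=\Cg(s_i+d_i),\quad B=\Cg(s+d+q),\quad S_i=\Cg(d_i)+C_0,\quad S=\Cg(d)+C_0 .
\]
The two-antenna benchmark, which is the symmetric capacity of the multiaccess channel with output $(\dv y_r,\dv y_d)$, and the cut-set bound for independent users \cite{SKM} are
\[
\rho^{\rm ant}=\min\{B_a,B_b,B/2\},\qquad
\rho^\star\le\rho^{\rm cut}=\min\{\rho^{\rm ant},S_a,S_b,S/2\}.
\]

\subsection{Symmetric Rates Achievable Through Known Schemes}

Choose $\sigma_i^2>0$ and $\beta_i\in\mathbb R$ with $\beta_i^2\sigma_i^2\le P$. Let $U_i\sim\mc N(0,\sigma_i^2)$ and $Z_r,Z_d\sim\mc N(0,1)$ be independent scalars. For $j=r,d$, put
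\[
Y_j=h_{aj}\beta_aU_a+h_{bj}\beta_bU_b+Z_j,\qquad
U_{\dv t}=t_aU_a+t_bU_b,\qquad
Q_j(\dv t)=\Var(U_{\dv t}\mid Y_j).
\]
Write $J_a=I(U_a;Y_d|U_b)$, $J_b=I(U_b;Y_d|U_a)$ and $J=I(U_a,U_b;Y_d)$. Gaussian conditioning gives, for $\dv t\ne\dv0$,
\begin{align}
e^{2J}Q_d(\dv t)&=t_a^2\sigma_a^2+t_b^2\sigma_b^2+\sigma_a^2\sigma_b^2(t_ah_{bd}\beta_b-t_bh_{ad}\beta_a)^2,\label{Q1}\\
Q_d(\dv t)\Var(U_{\dv t'}\mid U_{\dv t},Y_d)&=\det(\dv t,\dv t')^2\,\sigma_a^2\sigma_b^2e^{-2J}.\label{Q2}
\end{align}
In particular, linearly independent integer vectors satisfy
\begin{equation}\label{Q3}
Q_d(\dv t)Q_d(\dv t')\ge\sigma_a^2\sigma_b^2e^{-2J}.
\end{equation}

\subsubsection{Compute-and-Forward}
With $\sigma_a^2=\sigma_b^2=P$, the rate of \cite[Prop.~1]{EZV} is
\begin{equation}\label{cof}
\rho^{\rm CoF}=\max\min\Big\{\tfrac12\log^+\frac{P}{Q_d(\dv t)},\ \tfrac12\log^+\frac{P}{Q_r(\dv k)},\ C_0\Big\},
\end{equation}
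maximized over $|\beta_i|\le1$ and linearly independent $\dv k,\dv t\in\mathbb Z^2$. By \eqref{Q1}, $\rho^{\rm CoF}\le\min\{\Cg(d),C_0\}$.

\subsubsection{Decode-and-Forward}
The relay decodes both messages, so $\rho^{\rm DF}\le\Cg(s)/2$.

\subsubsection{Compress-and-Forward}
Substituting the Wyner--Ziv distortion in the Gaussian sum rate of \cite[Sec.~II-C]{EZV} gives
\begin{equation}\label{cf}
\rho^{\rm CF}\le-\tfrac14\log\big(e^{-2S}+(1-e^{-2C_0})e^{-2B}\big)<S/2 .
\end{equation}
The middle expression increases with the users' powers, so it also covers transmission at reduced power. It bounds the rate of \cite[Prop.~2]{EZV} as well.

\section{Network Coding Strategy: Compute-and-Bin at the Relay}\label{s3}

\begin{proposition}\label{p1}
Let $\sigma_i^2>0$ and $\beta_i^2\sigma_i^2\le P$, and let $\dv k\in\mathbb Z^2$ be primitive. A nonnegative pair $(\rho_a,\rho_b)$ is achievable if, for $i=a,b$ and every primitive $\dv t\in\mathbb Z^2$,
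\begin{align}
\rho_i&<\tfrac12\log\frac{\sigma_i^2}{Q_r(\dv k)},\label{r1}\\
\rho_i&<J_i+C_0\,1\{k_i\ne0\},\label{r2}\\
\rho_a+\rho_b&<J+C_0,\label{r3}\\
\rho_a+\rho_b&<J+\tfrac12\log\frac{Q_d(\dv t)}{Q_r(\dv k)}+C_0\,1\{\dv t\ne\pm\dv k\}.\label{r4}
\end{align}
\end{proposition}

The lattice is made as dense as the relay can decode, whatever the message rates, and each codebook is a random subset of one of its cosets. The destination is not asked to decode an equation. Consequently, large values of $Q_d$, which lower \eqref{cof}, only relax \eqref{r4}.

\textbf{Proof:} The form $Q_d$ is positive definite, so the right side of \eqref{r4} attains its minimum. We can therefore choose $\nu>Q_r(\dv k)$, $0<C<C_0$ and $\epsilon>0$ such that \eqref{r1}--\eqref{r4} hold with margin $5\epsilon$ when $Q_r(\dv k)$ and $C_0$ are replaced by $\nu$ and $C$. Put $r_i=\frac12\log(\sigma_i^2/\nu)$.

\textit{Encoding:} Draw $\Lambda$ with covolume $\mathsf V=(2\pi e\nu)^{n/2}$. Independently, draw $\dv c_i$ uniformly from the centered ball $\mc B_i$ of radius $\sqrt{n\sigma_i^2}$, and let $\mc A_i=(\Lambda+\dv c_i)\cap\mc B_i$. Assign to each of the $\lceil e^{n\rho_i}\rceil$ messages of user $i$ an independent uniform point of $\mc A_i$. If $\dv u_i$ is the point of the actual message, the user sends $\beta_i\dv u_i$. Finally, give each point of $\Lambda+k_a\dv c_a+k_b\dv c_b$ an independent label, uniform on $\lceil e^{nC}\rceil$ values.

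Given $\Lambda$ and the coset $\Lambda+\dv c_i$, both $\dv c_i$ and $\dv u_i$ are uniform on $\mc A_i$. Hence $\Lambda,\dv u_a,\dv u_b$ are independent, and $\dv u_i$ is uniform on $\mc B_i$. Given $\Lambda$, the coset has density $|\mc A_i|/\mathrm{Vol}(\mc B_i)$ on a fundamental cell. Therefore
\begin{equation}\label{size}
\Pr\big(|\mc A_i|<e^{n(r_i-\epsilon)}\big)\le\frac{\mathsf Ve^{n(r_i-\epsilon)}}{\mathrm{Vol}(\mc B_i)}=e^{-n\epsilon+o(n)} .
\end{equation}
The vectors $\dv u_a,\dv u_b,\dv z_r,\dv z_d$ are independent and isotropic, and their norms concentrate. So their Gram matrix, divided by $n$, converges in probability to $\operatorname{diag}(\sigma_a^2,\sigma_b^2,1,1)$.

\textit{Decoding and Rate Analysis:}

\underline{\textit{Step 1)}} Let $\dv v=k_a\dv u_a+k_b\dv u_b$, and define $\alpha$ by $\E[U_{\dv k}|Y_r]=\alpha Y_r$. The relay picks the point of $\Lambda+k_a\dv c_a+k_b\dv c_b$ nearest to $\alpha\dv y_r$. Fix $\nu'\in(Q_r(\dv k),\nu)$. With probability tending to one, $\dv v$ lies within $\sqrt{n\nu'}$ of $\alpha\dv y_r$. By \eqref{siegel}, the expected number of other points $\dv v+\bl$ in that ball is at most $(\nu'/\nu)^{n/2}$. So the relay recovers $\dv v$ reliably. It sends the label with a point-to-point code, which is reliable since $C<C_0$.

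\underline{\textit{Step 2)}} Call $(\dv u_a',\dv u_b',\dv y_d)$ \emph{typical} if its Gram matrix is at most $ne^{2\epsilon}\operatorname{Cov}(U_a,U_b,Y_d)$ in the semidefinite order. The destination outputs the unique message pair whose points are typical with $\dv y_d$ and for which $k_a\dv u_a'+k_b\dv u_b'$ carries the received label. The covariance is positive definite, so the true pair passes with probability tending to one.

Let $F$ be a linear form in $(U_a,U_b,Y_d)$, and let $G$ be a list of such forms. Apply typicality to the form $F-\E[F|G]$. It shows that, among typical triples with a given value of $G$, the value of $F$ lies in a ball of volume at most
\begin{equation}\label{vol}
\mathsf V\,e^{n\epsilon}\big(\Var(F|G)/\nu\big)^{n/2}.
\end{equation}

\underline{\textit{Step 3)}} We bound the expected number of wrong message pairs that are typical and share the label of $\dv v$, outside the events in \eqref{size}. Write the points of a competing pair as $\dv u_i+\bl_i$ with $\bl_i\in\Lambda$. Given $(\Lambda,\dv u_a,\dv u_b,\dv y_d)$, the expected number of wrong messages of user $i$ at any specified point is at most $e^{n(\rho_i-r_i+\epsilon)}$, and the two users' assignments are independent. The labels agree with probability at most $e^{-nC}$ unless $k_a\bl_a+k_b\bl_b=\dv0$. It remains to count typical pairs $(\bl_a,\bl_b)$. We can average this count over $\Lambda$ by \eqref{siegel} and \eqref{rogers}, because $\Lambda$ is independent of $(\dv u_a,\dv u_b,\dv y_d)$.

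(i) \emph{One or both messages are wrong, and $\bl_a=\bl_b=\dv0$.} The contribution vanishes by \eqref{r1}.

(ii) \emph{Only $W_a$ is wrong, and $\bl_a\ne\dv0$.} We have $\Var(U_a|U_b,Y_d)=\sigma_a^2e^{-2J_a}$. By \eqref{siegel} and \eqref{vol}, the mean number of typical $\bl_a$ is at most $e^{n(r_a-J_a+\epsilon)}$. The contribution is at most
\[
\exp\big(n[\rho_a-J_a-C\,1\{k_a\ne0\}+2\epsilon]\big),
\]
which vanishes by \eqref{r2}. The same holds for user $b$.

(iii) \emph{Both messages are wrong, and $\bl_a,\bl_b$ are linearly independent.} Apply \eqref{vol} to $U_a$ given $Y_d$, and then to $U_b$ given $(U_a,Y_d)$. By \eqref{rogers} and \eqref{Q2}, the mean number of typical pairs is at most $e^{n(r_a+r_b-J+2\epsilon)}$. Here $k_a\bl_a+k_b\bl_b\neq\dv0$, so the contribution is at most $e^{n(\rho_a+\rho_b-J-C+4\epsilon)}$. It vanishes by \eqref{r3}.

(iv) \emph{Both messages are wrong, and $\bl_a,\bl_b$ span a line.} They generate a cyclic group, so $(\bl_a,\bl_b)=(t_b\bl,-t_a\bl)$ for some nonzero $\bl\in\Lambda$ and some primitive $\dv t$. Choose $\dv t'\in\mathbb Z^2$ with $t_a't_b-t_b't_a=1$. The combination with coefficients $\dv t$ is unchanged, and the one with coefficients $\dv t'$ is shifted by $\bl$. By \eqref{siegel}, \eqref{vol} and \eqref{Q2}, the mean number of typical $\bl$ for this $\dv t$ is at most
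\[
e^{n(r_a+r_b-J+\epsilon)}\big(\nu/Q_d(\dv t)\big)^{n/2}.
\]
The relay's combination is unchanged only if $\dv t=\pm\dv k$. The contribution is thus at most $\sum_{\dv t}e^{-nf(\dv t)}$, where
\[
f(\dv t)=J+\tfrac12\log\frac{Q_d(\dv t)}{\nu}+C\,1\{\dv t\ne\pm\dv k\}-\rho_a-\rho_b-3\epsilon .
\]
By \eqref{r4}, $f\ge\epsilon$. Also $f(\dv t)\ge\log\|\dv t\|-O(1)$, so $\sum_{\dv t}e^{-4f(\dv t)}<\infty$. The contribution is therefore $O(e^{-(n-4)\epsilon})$.

\underline{\textit{Summarizing:}} The sum of the error probabilities at the relay and at the destination vanishes on average over the ensemble. Hence it vanishes for some sequence of deterministic codes. \done

\begin{corollary}\label{c1}
For all channel gains, every symmetric rate $0<\rho<\rho^{\rm CoF}$ satisfies the conditions of Proposition~\ref{p1} for some choice of parameters.
\end{corollary}

\textbf{Proof:} Take $\sigma_i^2=P$, and take $\beta_i,\dv k,\dv t^\circ$ for which the three terms of \eqref{cof} exceed $\rho$. Dividing $\dv k$ by the greatest common divisor of its entries lowers $Q_r(\dv k)$, so we may assume that $\dv k$ is primitive. Thus $\rho<C_0$, and both $Q_r(\dv k)$ and $Q_d(\dv t^\circ)$ are below $Pe^{-2\rho}$. This gives \eqref{r1}, and also \eqref{r2} when $k_i\ne0$. If $k_i=0$, then $t_i^\circ\ne0$, and conditioning on the other user gives $Q_d(\dv t^\circ)\ge Pe^{-2J_i}$. So $J_i>\rho$.

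By \eqref{Q1}, $e^{2J}Q_d(\dv t)\ge P$ for every nonzero integer $\dv t$. This gives \eqref{r4} for $\dv t\ne\pm\dv k$. Applied to $\dv t^\circ$, it gives $J>\rho$ and hence \eqref{r3}. Finally, by \eqref{Q3},
\[
\frac{e^{2J}Q_d(\dv k)}{Q_r(\dv k)}\ge\frac{P^2}{Q_d(\dv t^\circ)Q_r(\dv k)}>e^{4\rho},
\]
which is \eqref{r4} for $\dv t=\pm\dv k$. \done

\begin{remark}
The ingredients of the scheme have precedents. Binning the relay's equation against the destination's equation is proposed in \cite[Remark~2]{EZV}. Here the side information is all of $\dv y_d$, as in hash-and-forward \cite{Kim}. Shaped subsets of a larger linear code are used in \cite{PP,LFPNG}, and sorting error events by rank follows \cite{LFPNG}. Averaging over ball-shaped lattice cosets appears in \cite{Loeliger}, and drawing the coset from the shaping distribution is an idea of \cite{CDL}.
\end{remark}

\section{Symmetric-Rate Optimality}\label{s4}

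\subsection{Choice of Parameters and Exact Capacity}

We now align the two lattices at the relay, which removes the search over powers and integer coefficients. For $h_{ar}h_{br}\ne0$, define
\begin{gather*}
L_i=\tfrac12\log\Big(s_i+\frac{s_i}{s}\Big),\qquad B^-=\Cg(s)+\Cg(q/s),\\
\eta=\max\big\{0,\ \min\{\Cg(d)-\Cg(s),\ B^--L_a-L_b\}\big\}.
\end{gather*}
The $L_i$ are the computation rates of Nam, Chung and Lee \cite{NCL}. Note that $\eta=0$ when $\|\dv h_d\|\le\|\dv h_r\|$.

\begin{proposition}\label{p2}
If $h_{ar}h_{br}\ne0$, then
\begin{equation}\label{cb}
\rho^\star\ge\rho^{\rm CB}:=\min\Big\{L_a,\,L_b,\,S_a,\,S_b,\,\frac{B^-}{2},\,\frac{S-\eta}{2}\Big\}.
\end{equation}
If also $\|\dv h_d\|\le\|\dv h_r\|$, the following hold.
\begin{enumerate}
\item[(a)] If $S\le\min\{2L_a,2L_b,B^-\}$, then $\rho^\star=\min\{S_a,S_b,S/2\}$.
\item[(b)] If $\dv h_r^T\dv h_d=0$, $|h_{rd}|\ge\|\dv h_r\|$ and $B\le\min\{2L_a,2L_b\}$, then $\rho^\star=\rho^{\rm ant}=B/2$.
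\end{enumerate}
\end{proposition}

\textbf{Proof:} Take $\sigma_i^2=s_i$, $\beta_i=1/h_{ir}$ and $\dv k=[1,1]^T$. Then $Q_r(\dv k)=s/(1+s)$, and \eqref{r1}--\eqref{r3} read $\rho_i<L_i$, $\rho_i<S_i$ and $\rho_a+\rho_b<S$.

We evaluate the right side of \eqref{r4} by \eqref{Q1}. For $\dv t=\pm\dv k$, we have $e^{2J}Q_d(\dv k)=s+q$, and the right side is $B^-$. If $t_at_b=0$, it is $L_a+S_b$ or $L_b+S_a$, so the constraint is redundant. For any other $\dv t$ there are two bounds. First, $e^{2J}Q_d(\dv t)\ge s$, so the right side is at least $\Cg(s)+C_0$. Second, \eqref{Q3} gives $Q_d(\dv t)\ge s_as_b/(s+q)$, so it is at least $S+L_a+L_b-B^-$. It is therefore at least $S-\eta$, which proves \eqref{cb}.

In (a), $\rho^{\rm CB}=\min\{S_a,S_b,S/2\}\ge\rho^{\rm cut}$. In (b), $q=sd$, so $B^-=B=\Cg(s)+\Cg(d)$. Since $C_0\ge\Cg(s)\ge\Cg(d)$, we have $S\ge B$ and $S_i\ge B/2$. Thus $\rho^{\rm CB}=B/2\ge\rho^{\rm ant}$. \done

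In (b), a relay link of finite capacity does as well as a second antenna, in contrast with the single-user result of \cite{WBO}.

\subsection{An Outer Bound for Arbitrary Codes}

For the rest of this section the five gains are nonzero. Put $\theta_i=|h_{id}/h_{ir}|$ and
\[
B^+=\Cg(s)+\Cg\Big(\frac{q+2d}{s}\Big),\qquad
\psi(\gamma,m)=\frac{m^4}{6400}\exp\Big(-\frac{32(\gamma+2)}{m^2}\Big).
\]

\begin{proposition}\label{p3}
Let the five gains be nonzero, and let $(\rho_a,\rho_b)$ be achievable. Put $\gamma=S-\rho_a-\rho_b$ and $\delta_i=\rho_i-\Cg(s_i)$. Then $\gamma\ge0$ and, for $i=a,b$,
\begin{align}
e^{2\delta_i}&\le\frac{1+\theta_i^2-2c\,\theta_ie^{-\gamma}}{1-c^2}&&\text{for all }0\le c<1,\label{o1}\\
\rho_a+\rho_b&\le B^+-\psi(\gamma,\delta_i/\theta_i)&&\text{if }\delta_i>0.\label{o2}
\end{align}
\end{proposition}

Tracking the slack $\gamma$ goes back to Zhang \cite{Zhang}. Inequality \eqref{o1} is the transport argument of Bai, Wu and \"Ozg\"ur \cite{BWO}, applied conditionally on the other user. The new part is \eqref{o2}: if either user transmits faster than the relay could decode it alone, the \emph{sum} rate pays a penalty.

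We need two lemmas. The first is a matrix form of Talagrand's argument \cite{Tal}; compare \cite[Thm.~2.1]{BWO}.

\begin{lemma}\label{l1}
Let $\dv y\in\mathbb R^n$ have finite second moment and finite differential entropy. There is a standard Gaussian vector $\dv g$, a function of $\dv y$, such that $\dv A=\E[\dv y\dv g^T]$ is symmetric positive definite and $\log\det\dv A\ge h(\dv y)-h(\dv g)$. In particular,
\[
\E\langle\dv y,\dv g\rangle\ge n\,e^{(h(\dv y)-h(\dv g))/n}.
\]
\end{lemma}

\textbf{Proof:} Write $y_j=\varphi_j(g_j)$, where $\varphi_j$ is the increasing map that carries $\mc N(0,1)$ to the law of $y_j$ given $y_1,\dots,y_{j-1}$. Each $g_j$ is standard Gaussian and independent of $y_1,\dots,y_{j-1}$. So $\dv g$ is standard Gaussian and $\E[\dv y\dv g^T]$ is triangular. Integration by parts for a monotone function, Jensen's inequality and a change of variables give
\[
\E[y_jg_j]\ge\E\varphi_j'(g_j)\ge e^{\E\log\varphi_j'(g_j)}=e^{h(y_j|y_1,\dots,y_{j-1})-h(g_j)}.
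\]
Multiplying over $j$ bounds the determinant. By the polar decomposition, an orthogonal transformation of $\dv g$ makes the matrix positive definite. The last claim is the inequality of arithmetic and geometric means. \done

We will apply Lemma~\ref{l1} to conditional laws. Its construction is measurable in the conditioning variable.

The second lemma assumes no structure and no power constraint on the codebook. It says that if a second noisy observation of the input would still be informative, then a description of the first observation loses information, provided it spends only a bounded rate on the noise.

\begin{lemma}\label{l2}
Let $\dv v\in\mathbb R^n$ take finitely many values, and let $\theta,m>0$. Put
\[
\dv y=\dv v+\dv z,\qquad \dv y'=\theta\dv v+\dv z',\qquad \hat{\dv y}=\dv y+\dv n,
\]
where $\dv z,\dv z',\dv n$ are standard Gaussian and independent of one another and of $\dv v$. Let $M$ be generated from $\dv y$ and independent randomness. If
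\[
I(\dv y;M|\dv v)\le n\gamma\qquad\text{and}\qquad I(\dv v;\dv y'|\dv y)\ge n\theta m,
\]
then $I(\dv v;\dv y|M,\hat{\dv y})\ge n\psi(\gamma,m)$.
\end{lemma}

\textbf{Proof:} Write $I(\dv v;\dv y|M,\hat{\dv y})=n\ell$. We bound a conditional covariance of $\dv v$ and $\dv y$ from above in terms of $\ell$, and then from below.

\underline{\textit{Step 1)}} Let $\hat{\dv y}_u=u\dv y+\dv n_u$, where $\dv n_u$ is a standard Brownian motion with $\dv n_1=\dv n$, independent of $(\dv v,\dv z,\dv z',M)$. Put $T_u=(M,\hat{\dv y}_u)$ and
\[
f(u)=I(\dv v;\hat{\dv y}_u|M)=I(\dv y;\hat{\dv y}_u|M)-I(\dv y;\hat{\dv y}_u|M,\dv v).
\]
By data processing, $f(2)\le I(\dv v;\dv y|M)=f(1)+n\ell$. The I-MMSE identity \cite{GSV} states that, for an input of finite second moment, the derivative of the mutual information in the SNR $u$ is half the minimum mean-square error. Applying it to both terms of $f$ gives
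\[
\frac12\int_1^2\E\big\|\E[\dv y|\dv v,T_u]-\E[\dv y|T_u]\big\|^2\,du=f(2)-f(1)\le n\ell .
\]
Fix $u\in[1,2]$ at which the integrand is at most $2n\ell$, and write $T=T_u$. Let $D_y$ and $D_v$ be the traces of the conditional covariance matrices of $\dv y$ and $\dv v$ given $T$. The estimator $\hat{\dv y}_u/u$ shows that $\E D_y\le n$ and $\E D_v\le2n$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{up}
\kappa:=\E\big\langle\dv v-\E[\dv v|T],\,\dv y\big\rangle
=\E\big\langle\dv v-\E[\dv v|T],\,\E[\dv y|\dv v,T]-\E[\dv y|T]\big\rangle\le2n\sqrt\ell .
\end{equation}
We have $I(\dv y;T|\dv v)\le n\gamma+\frac n2\log3$, and $\dv y'\to\dv y\to T$ is a Markov chain. Hence
\begin{equation}\label{spread}
h(\dv y|T)\ge h(\dv y|\dv v,T)\ge h(\dv z)-n(\gamma+1),\qquad
h(\dv y'|T)\ge h(\dv y'|\dv y)\ge h(\dv z)+n\theta m .
\end{equation}

\underline{\textit{Step 2)}} Apply Lemma~\ref{l1} to $\dv y$ given $T$. We obtain a conditionally standard Gaussian $\dv g$ and a positive definite matrix $\dv A=\E[\dv y\dv g^T|T]$ with $\E\log\det\dv A\ge-n(\gamma+1)$.

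Apply it also to $\dv y'$ given $T$, obtaining $\dv g'$. By \eqref{spread} and Jensen's inequality, $\E\langle\dv y',\dv g'\rangle\ge ne^{\theta m}$. Since $\E\langle\dv z',\dv g'\rangle\le n$, it follows that
\[
\E\langle\dv v,\dv g'\rangle\ge n(e^{\theta m}-1)/\theta\ge nm .
\]
Transform $\dv g'$ by a $T$-dependent orthogonal matrix so that $\dv K=\E[\dv v\dv g'^T|T]$ is symmetric positive semidefinite. This does not decrease its trace. By Bessel's inequality, the squared Frobenius norms of $\dv A$ and $\dv K$ are at most $D_y$ and $D_v$.

Pick a vector uniformly from an orthonormal eigenbasis of $\dv K$. Let $\zeta\ge0$ be its eigenvalue, and let $\xi>0$ be the corresponding diagonal entry of $\dv A$ in that basis. Averaging over this choice and over $T$, we have
\[
\E\zeta\ge m,\qquad \E\zeta^2\le2,\qquad \E\xi^2\le1,\qquad \E\log\xi\ge-(\gamma+1),
\]
where the last bound uses Hadamard's inequality. Since $\E\log^+\xi\le1$, we get $\E\log^+(1/\xi)\le\gamma+2$. With $\epsilon=\exp(-8(\gamma+2)/m^2)$, Markov's inequality gives $\Pr(\xi<\epsilon)\le m^2/8$. Therefore
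\begin{equation}\label{trace}
\frac1n\E\operatorname{tr}(\dv A\dv K)=\E[\xi\zeta]\ge\epsilon\Big(m-\sqrt{2\Pr(\xi<\epsilon)}\Big)\ge\frac{\epsilon m}2=:\omega .
\end{equation}
Note that $\omega<1$, because $m\le\sqrt2$.

\underline{\textit{Step 3)}} Fix a value $\tau$ of $T$. Let $p$ be the conditional law of $(\dv v,\dv y)$, and let $\pi$ be any law with the same two marginals. Since $\dv v\to\dv y\to T$ is a Markov chain, the posterior under $p$ is that of the Gaussian channel:
\[
\log p(\dv v|\dv y)=\langle\dv v,\dv y\rangle+\phi_1(\dv v)+\phi_2(\dv y).
\]
Here $\phi_2$ grows at most linearly, so all terms are integrable. Gibbs' inequality gives
\[
\E_\pi[-\log p(\dv v|\dv y)]\ge H(\dv v|T=\tau)-I_\pi(\dv v;\dv y),
\]
whereas $\E_p[-\log p(\dv v|\dv y)]\le H(\dv v|T=\tau)$. On subtracting, $\phi_1$ and $\phi_2$ cancel, and
\begin{equation}\label{gibbs}
\E_p\langle\dv v,\dv y\rangle\ge\E_\pi\langle\dv v,\dv y\rangle-I_\pi(\dv v;\dv y).
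\end{equation}
The same inequality holds with $\dv v$ and $\dv y$ centered at their conditional means.

We choose $\pi$ as follows. Let $c=\omega/5$, and draw jointly Gaussian standard vectors $\dv g,\dv g'$ with $\E[\dv g\dv g'^T]=c\,\dv I_n$. Then draw $\dv y$ given $\dv g$, and independently $\dv v$ given $\dv g'$, from the conditional laws of Step~2. By data processing,
\[
I_\pi(\dv v;\dv y)\le-\tfrac n2\log(1-c^2)\le nc^2 .
\]
Expand the centered versions of $\E[\dv y|\dv g,T=\tau]$ and $\E[\dv v|\dv g',T=\tau]$ in Hermite polynomials. In their mean inner product, terms of different degrees are orthogonal, and those of degree $l$ are multiplied by $c^l$. Degree one contributes $c\operatorname{tr}(\dv A\dv K)$. By the Cauchy--Schwarz inequality, the higher degrees contribute at most $c^2\sqrt{D_yD_v}$ in absolute value. Averaging \eqref{gibbs} over $T$ and using \eqref{trace}, we get
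\[
\kappa\ge n\big(c\omega-\sqrt2\,c^2-c^2\big)\ge n\omega^2/10 .
\]
With \eqref{up}, this gives $\ell\ge\omega^4/400=\psi(\gamma,m)$. \done

\begin{remark}
Step~1 uses the principle, familiar from stochastic localization \cite{EM}, that extra Gaussian observations control correlations. Inequality \eqref{gibbs} is a form of the classical optimality criterion for entropic transport \cite{Csiszar}. Two-sided estimates for entropic transport with one Gaussian marginal are given in \cite{Liu2}; in Step~3 neither marginal need be Gaussian. We have not optimized the constants.
\end{remark}

\textbf{Proof of Proposition~\ref{p3}:} Write $\dv x=(\dv x_a,\dv x_b)$, $\dv v=h_{ar}\dv x_a+h_{br}\dv x_b$ and $M=\tilde{\dv y}_d$. Define $\gamma_n$ by
\[
n\gamma_n=I(\dv y_r;M|\dv x)=I(\dv y_r;M|\dv v).
\]
The variables $\dv y_d\to\dv x\to\dv y_r\to M$ form a Markov chain. So Fano's inequality gives
\[
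n(\rho_a+\rho_b)-o(n)\le I(\dv x;\dv y_d)+I(\dv x;M)
=I(\dv x;\dv y_d)+I(\dv y_r;M)-n\gamma_n\le n(S-\gamma_n).
\]
Thus $0\le\gamma_n\le\gamma+o(1)$. By symmetry, we may take $i=a$.

\underline{\textit{Proof of \eqref{o1}.}} Apply Lemma~\ref{l1} to $\dv z_r$ given $(\dv x,M)$. By Jensen's inequality, we obtain a standard Gaussian $\dv g$, independent of $(\dv x,M)$, with $\E\langle\dv z_r,\dv g\rangle\ge ne^{-\gamma_n}$. With a fresh standard Gaussian $\dv g''$, put
\[
\dv z''=c\,\dv g+\sqrt{1-c^2}\,\dv g'',\qquad \dv y''=\theta_ah_{ar}\dv x_a+\dv z''.
\]
Given $(\dv x,M)$, the vector $\dv y''$ has the law of $\dv y_d-h_{bd}\dv x_b$, up to a fixed sign. Hence
\begin{align*}
I(\dv x_a;\dv y_d|\dv x_b,M)
&=I(\dv y_r;\dv y''|\dv x_b,M)+h(\dv y''|\dv y_r,\dv x_b,M)-h(\dv z'')\\
&\le I(\dv y_r;\dv x_a|\dv x_b,M)+I(\dv y_r;\dv y''|\dv x,M)+h(\dv z''-\theta_a\dv z_r)-h(\dv z'')\\
&\le I(\dv y_r;\dv x_a|\dv x_b,M)+\frac n2\log\frac{1+\theta_a^2-2c\,\theta_ae^{-\gamma_n}}{1-c^2}.
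\end{align*}
The last line uses $I(\dv y_r;\dv y''|\dv x,M)\le I(\dv g;\dv z'')$ and the Gaussian bound on entropy. Add $I(\dv x_a;M|\dv x_b)$ to both sides. The left side becomes at least $n\rho_a-o(n)$. The two informations on the right add up to $I(\dv x_a;\dv y_r|\dv x_b)\le n\Cg(s_a)$. This proves \eqref{o1}, even with $\limsup\gamma_n$ in place of $\gamma$.

\underline{\textit{Proof of \eqref{o2}.}} Let $\dv y'=\theta_a\dv v+\dv z'$ and $\hat{\dv y}=\dv y_r+\dv n$, with fresh noises. Given $\dv x_b$, the observation $\dv y'$ is statistically equivalent to $\dv y_d$. So
\[
I(\dv v;\dv y'|\dv y_r)\ge h(\dv y'|\dv y_r,\dv x_b)-h(\dv z')=I(\dv x_a;\dv y_d|\dv y_r,\dv x_b)\ge n\delta_a-o(n),
\]
by Fano's inequality and $I(\dv x_a;\dv y_r|\dv x_b)\le n\Cg(s_a)$. Lemma~\ref{l2} and the continuity of $\psi$ now give
\[
I(\dv x;M,\hat{\dv y})=I(\dv v;\dv y_r)-I(\dv v;\dv y_r|M,\hat{\dv y})\le n\Cg(s)-n\psi(\gamma,\delta_a/\theta_a)+o(n).
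\]
Let $\alpha=\dv h_d^T\dv h_r/\|\dv h_r\|^2$. Then $P\|\dv h_d-\alpha\dv h_r\|^2=q/s$ and $\alpha^2\le d/s$. The users are independent, so the coordinates of $\dv y_d-\alpha\hat{\dv y}$ have average variance at most $1+q/s+2\alpha^2$. Therefore
\[
I(\dv x;\dv y_d|M,\hat{\dv y})\le h(\dv y_d-\alpha\hat{\dv y})-h(\dv z_d)\le n\Cg\big((q+2d)/s\big).
\]
Adding the last two bounds and using Fano's inequality proves \eqref{o2}. \done

\subsection{The High-SNR Threshold}

Call a sequence of codes \emph{computing} if, with probability tending to one, $\tilde{\dv x}_r$ equals a deterministic function of $(W_a,W_b)$. The function need not be linear. Decode-and-forward, the first scheme of \cite{EZV} with its dithers fixed, and the scheme of Proposition~\ref{p1} are all of this kind. Let $\rho^{\rm comp}$ be the supremum of the symmetric rates of such sequences.

\begin{proposition}\label{p4}
Fix five nonzero gains with $\Delta>0$, let $\mu,\chi$ be as in \eqref{three}, and let $P\to\infty$.
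\begin{enumerate}
\item[(a)] If $\Delta\le\min\{\mu,\chi\}$, then $\rho^{\rm ant}-\rho^\star=O(1/P)$. Otherwise $\liminf(\rho^{\rm ant}-\rho^\star)>0$.
\end{enumerate}
Assume in addition that $|h_{id}|\le|h_{ir}|$ for $i=a,b$.
\begin{enumerate}
\item[(b)] If $\min\{\Delta,\chi\}\le\mu$, then $\rho^{\rm cut}-\rho^\star=O(1/P)$. Otherwise $\liminf(\rho^{\rm cut}-\rho^\star)>0$.
\item[(c)] Both $\rho^{\rm comp}$ and $\rho^{\rm CB}$ equal $\frac12\log(P\min\{\Delta,\mu,\chi\})+O(1/P)$.
\end{enumerate}
\end{proposition}

\textbf{Proof:} Let $\mu^+=\min_i(h_{ir}^2+h_{id}^2)$, so that $\mu^+>\mu$. Each quantity in the first row below equals $\frac12\log(Px)+O(1/P)$, with $x$ given in the second row:
\begin{equation}\label{asy}
\begin{array}{c|c|c|c}
\min_iB_i&\min_iL_i,\ \ \min_i\Cg(s_i)&B/2,\ \ B^-/2,\ \ B^+/2&S/2\\ \hline
\mu^+&\mu&\Delta&\chi
\end{array}
\end{equation}
The terms $S_i=\log P+O(1)$ are inactive for large $P$.

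(a) If $\Delta\le\min\{\mu,\chi\}$, then $\eta\le\max\{0,B^--L_a-L_b\}=O(1/P)$. So \eqref{cb} gives $\rho^{\rm CB}\ge B/2-O(1/P)$.

Conversely, suppose that $\rho^{\rm ant}-\rho^\star\to0$ along a sequence of powers tending to infinity. Then $\rho^\star=\frac12\log(Px)+o(1)$ with $x=\min\{\mu^+,\Delta\}$. Apply Proposition~\ref{p3} to $(\rho^\star,\rho^\star)$. The slack $\gamma$ tends to the finite limit $\log(\chi/x)$, and so $x\le\chi$.

If $x=\mu^+$, then $e^{2\delta_i}\to1+\theta_i^2$ for some $i$. This violates \eqref{o1} for a small fixed $c>0$. Hence $x=\Delta$, and $B^+-2\rho^\star\to0$. If $\Delta>\mu$, then $\delta_i\to\frac12\log(\Delta/\mu)>0$ for some $i$, which violates \eqref{o2}. Thus $\Delta\le\min\{\mu,\chi\}$.

(b) Now $\eta=0$, so $\rho^{\rm CB}$ has the value stated in (c). Also
\[
\rho^{\rm cut}=\tfrac12\log(P\min\{\mu^+,\Delta,\chi\})+O(1/P).
\]
The two agree to within $O(1/P)$ when $\min\{\Delta,\chi\}\le\mu$.

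Suppose instead that $\min\{\Delta,\chi\}>\mu$. If $\chi\ge\min\{\mu^+,\Delta\}$, then $\rho^{\rm cut}=\rho^{\rm ant}+O(1/P)$, and (a) applies. Otherwise, a vanishing gap along a sequence forces $\gamma\to0$ and $e^{2\delta_i}\to\chi/\mu>1$ for some $i$. Passing to the limit in \eqref{o1} gives
\[
\frac\chi\mu\le\frac{1+\theta_i^2-2c\,\theta_i}{1-c^2}\qquad\text{for all }0\le c<1 .
\]
Since $\theta_i\le1$, the right side tends to $1$ as $c\uparrow\theta_i$. This is a contradiction.

(c) Our scheme is computing, so $\rho^{\rm comp}\ge\rho^{\rm CB}$. Take any computing sequence, and let $\epsilon_n\to0$ be the probability that $\tilde{\dv x}_r$ differs from the prescribed function. Given this event, the relay's power is at most $P/\epsilon_n$. Given its complement and the messages, $\tilde{\dv y}_d$ is independent of $\dv y_r$. Hence
\[
n\gamma_n=I(\dv y_r;\tilde{\dv y}_d|W_a,W_b)\le\log2+n\epsilon_n\Cg(Ph_{rd}^2/\epsilon_n)=o(n).
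\]
As noted in its proof, \eqref{o1} then holds with $\gamma$ replaced by $0$. Letting $c\uparrow\theta_i$ gives $\delta_i\le0$. So $\rho^{\rm comp}\le\min\{\Cg(s_a),\Cg(s_b),\rho^{\rm cut}\}$, and \eqref{asy} completes the proof. \done

\begin{remark}
Let the five gains be nonzero, with $\|\dv h_d\|\le\|\dv h_r\|$ and $\chi<\min\{\Delta,\mu\}$. By \eqref{asy}, for all large $P$ the hypothesis of Proposition~\ref{p2}(a) holds and $S_i\ge S/2$. This proves \eqref{exact}.
\end{remark}

\section{Numerical Examples}\label{s5}

Let $\dv h_r=[3,3]^T$. In the first example, $\dv h_d=[2,1]^T$ and $h_{rd}=1$. In the second, $\dv h_d=[1,-1]^T$ and $h_{rd}=\sqrt{18}$. For every $P\ge1$, parts (a) and (b) of Proposition~\ref{p2} give, respectively,
\[
C_{\rm sym}=\tfrac18\log\big((1+5P)(1+P)\big),\qquad
C_{\rm sym}=\tfrac18\log\big((1+2P)(1+18P)\big).
\]
The table compares these values with the bounds of Section~\ref{s2} at $P=100$. Its entries are rates $R=\rho/2$ in bits per channel use, the unit of \cite{EZV}.

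\begin{center}
\begin{tabular}{l|c|c}
&Example 1&Example 2\\ \hline
Decode-and-forward&$\le1.352$&$\le1.352$\\
Compute-and-forward \cite[Prop.~1]{EZV}&$\le1.665$&$\le1.913$\\
Compress-and-forward and \cite[Prop.~2]{EZV}&$\le1.876$&$\le2.184$\\
Compute-and-bin, equal to capacity&$1.953$&$2.308$
\end{tabular}
\end{center}

In the first example all the required inequalities are strict. The capacity formula and the strict improvement therefore persist on an open neighborhood of these gains. In the second, \eqref{cf} shows that compress-and-forward loses at least $1/8-o(1)$ bit per user as $P\to\infty$.

For a channel on the other side of the threshold, take $\dv h_r=[1,2]^T$ and $\dv h_d=[1,1/2]^T$. Then $\mu=1$, $\Delta=3/2$ and $\mu^+=2$. No fixed $h_{rd}$, however large, brings the capacity to the two-antenna benchmark at high SNR. For large $h_{rd}$, inequality \eqref{o1} does not exclude this, and the conclusion rests on \eqref{o2}.

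\section{Conclusion}\label{s6}

Random subcodes of a dense lattice, binning at the relay and joint decoding at the destination give a rate at least that of \cite[Prop.~1]{EZV} on every channel, and the exact symmetric capacity under the conditions of Proposition~\ref{p2}. For nonzero gains and a nonsingular channel matrix, the relay is asymptotically as good as a second antenna precisely when $\Delta\le\min\{h_{ar}^2,h_{br}^2,|h_{rd}|\,\|\dv h_d\|\}$.

Two questions remain open. Where Proposition~\ref{p4} proves a gap, we have not determined its size. When a user is stronger at the destination than at the relay, we have not fully characterized when the cut-set bound is asymptotically tight.

\end{document}
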